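# The exact cost of the ambient dimension in variable density sampling of low-dimensional sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many randomly sampled coordinates are needed to embed a subset of a Hilbert space with the restricted isometry property (RIP). The only hypotheses are a coherence bound $\mu$ and a covering bound $t^{-s}$ for the normalised secant set. Known results under these hypotheses contain a factor $\log d$, where $d$ is the number of available coordinates. We replace this factor by an additive term whose growth we determine exactly. For accuracy $\delta$ and $d\to\infty$, the worst-case number of measurements is asymptotic to $\mu^2\delta^{-1}\log\log d/\log\frac{s}{s-2}$ if $s>2$ and to $\mu^2\delta^{-1}\log^*d$ if $s=2$. It stays bounded if $s<2$. Choosing the coordinates and their weights with full knowledge of the set improves the growing term by at most a constant factor.

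***Index Terms*—** Compressed sensing, restricted isometry property, variable density sampling, covering numbers, chaining.

## 1. INTRODUCTION

In compressed sensing (CS), a signal from a model set $\mathcal M$ is recovered from a few linear measurements. Recovery is stable when the measurement map $L$ almost preserves the length of every chord of $\mathcal M$. If $\mathcal S$ denotes the set of normalised chords, we say that $L$ has the RIP with constant $\delta$ when
$$\big|\,\|Ly\|_2^2-1\,\big|\le\delta\qquad\text{for all }y\in\mathcal S.\tag{1}$$

Puy, Davies and Gribonval [1] built two such maps for subsets of a Hilbert space, assuming that $\mathcal S$ can be covered by $t^{-s}$ balls of radius $t$ for all $t<\epsilon_0$. Both begin with a projection onto $\mathbb R^d$, where $d$ may be exponential in $s$. The first map then applies a dense random matrix, whose number of rows does not depend on $d$ (see also [2, 3]).

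The second map is much cheaper, as it evaluates only $m$ coordinates drawn from a distribution $p$. The main result about it, [1, Theorem 6], gives accuracy $\delta<\epsilon_0$ with probability $1-\rho$ when
$$m\ge C\,s\,\mu_p^2\,\delta^{-2}\log\frac{C}{\delta\,\|p\|_\infty\,\rho},\tag{2}$$
where $\mu_p$ is a coherence. For uniform $p$ and exponentially large $d$, this is quadratic in $s$ even at bounded coherence.

We prove that the same random map succeeds when
$$m\ge C\mu_p^2\left[\frac{s\log(1/\epsilon_0)+\log(1/\rho)}{\delta^2}+\frac{\Gamma_s(1/\|p\|_\infty)}{\delta}\right].\tag{3}$$
The function $\Gamma_s(x)$ grows like $\log\log x$ if $s>2$, equals $\log^*x$ if $s=2$, and is bounded if $s<2$. We also prove matching lower bounds, including the exact leading constant as $d\to\infty$.

Section 2 states the hypothesis on $\mathcal M$ and defines $\Gamma_s$. Section 3 gives the upper bound and Section 4 the lower bounds. Section 5 explains the mechanism behind both. The proofs of the two theorems are in the appendices.

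*Notations:* $\mathcal H$ is a real Hilbert space with norm $\|\cdot\|$, and $[d]=\{1,\dots,d\}$. Logarithms are natural. The iterated logarithm $\log^*x$ is the number of times that $\log$ must be applied to $x$ to reach a value at most $1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. THE DIMENSION OF THE MODEL

### 2.1. Normalised chords and covering numbers

The normalised secant set of $\mathcal M\subset\mathcal H$ is
$$\mathcal S=\mathcal S(\mathcal M)=\{(x-x')/\|x-x'\| : x,x'\in\mathcal M,\ x\ne x'\}.$$
We write $N_{\mathcal T}(t)$ for the least number of closed balls of radius $t$, centred in $\mathcal T$, that cover a set $\mathcal T$. We use the covering hypothesis of [1], normalised as in [2].

**Assumption 1.** *There are $s\ge1$ and $\epsilon_0\in(0,1/2]$ such that $N_{\mathcal S}(t)\le t^{-s}$ for all $0<t\le\epsilon_0$.*

This holds for some $\epsilon_0$ whenever the upper box-counting dimension of $\mathcal S$ is less than $s$. It implies $N_{\mathcal S}(t)\le(\epsilon_0t)^{-s}$ for all $t\le1$.

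### 2.2. The growth function

**Definition 2.** *For $x\ge1$, let $\Gamma_s(x)=\Gamma_s^{(1)}(x)+\Gamma_s^{(2)}(x)$, where*
$$\Gamma^{(1)}_s(x)=\begin{cases}\dfrac{\log\log(ex)}{\log\frac s{s-2}},&s>2,\\[2mm]0,&s\le2,\end{cases}\qquad\quad\Gamma^{(2)}_s(x)=\log^*\min\Big\{x,\frac1{|s-2|}\Big\},$$
*with the convention $1/0=\infty$.*

The second summand vanishes for $s\ge3$ and is bounded in $x$ unless $s=2$. In all cases,
$$\Gamma_s(x)\le2+(1+s/2)\log\log(ex).\tag{4}$$

## 3. EMBEDDING BY SAMPLING

### 3.1. Construction of the linear map

Let $P:\mathcal H\to\mathbb R^d$ be linear with $\|Px\|_2\le\|x\|$ for all $x$. In [1], $Px$ lists the scalar products of $x$ with $d$ orthonormal vectors. Let $p$ be a probability vector on $[d]$, and let $v_1,\dots,v_d\in(0,1]$ satisfy $v_i\ge p_i$. Draw $\omega_1,\dots,\omega_m$ independently from $p$ and set
$$f_x(i)=\frac{(Px)_i}{\sqrt{v_i}},\qquad Lx=\frac1{\sqrt m}\big(f_x(\omega_k)\big)_{1\le k\le m}.$$
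The choice $v_i=\|p\|_\infty$ gives the map of [1, Section 4]. The choice $v_i=p_i$ gives unbiased importance sampling.

Let $\mu>0$ and $\Lambda\ge1$ be any numbers such that
$$|f_y(i)|\le\mu,\qquad|f_y(i)-f_{y'}(i)|\le\mu\sqrt\Lambda\,\|y-y'\|\qquad(y,y'\in\mathcal S,\ i\in[d]).\tag{5}$$
The second inequality places no restriction on $\mathcal M$: if $\mu\ge1$, it holds with $\Lambda=1/\min_iv_i$.

**Theorem 3.** *Suppose that Assumption 1 and (5) hold. Let $\rho\in(0,1)$ and $U=s\log(e/\epsilon_0)+\log(6/\rho)$. For every $m\ge1$, with probability at least $1-\rho$,*
$$\sup_{y\in\mathcal S}\Big|\|Ly\|_2^2-\mathbb E\|Ly\|_2^2\Big|\le\frac{\mu^2\,\Gamma_s(\Lambda)}m+C\left(\sqrt{\frac{\mu^2U}m}+\frac{\mu^2U}m\right).\tag{6}$$

The proof is in Appendix C. The first term has coefficient $1$, and Section 4 shows that this coefficient cannot be lowered.

To state the result in the form used in [1], write $|y|_p=(\mathbb E\|Ly\|_2^2)^{1/2}$. When $v_i=\|p\|_\infty$, the two parameters of [1] are
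$$\epsilon_p=1-\inf_{y\in\mathcal S}\frac{|y|_p}{\|Py\|_2},\qquad\mu_p=\|p\|_\infty^{-1/2}\sup_{y\in\mathcal S}\frac{\|Py\|_\infty}{|y|_p}.$$

**Corollary 4.** *Suppose that Assumption 1 holds and that $\|Py\|_2\ge1-\epsilon$ on $\mathcal S$. Let $\delta,\rho\in(0,1)$.*

*(a) Take $v_i=\|p\|_\infty$ and assume $\epsilon+\epsilon_p\le2/3$. If (3) holds, then with probability at least $1-\rho$,*
$$1-\epsilon-\epsilon_p-\delta\le\|Ly\|_2\le1+\delta\qquad\text{for all }y\in\mathcal S.$$

*(b) Assume $\epsilon\le2/3$. Put $\alpha_i=\sup_{y\in\mathcal S}(Py)_i^2$ and $\kappa=\sum_i\alpha_i$, and take $v_i=p_i=\alpha_i/(2\kappa)+1/(2d)$. If*
$$m\ge C\kappa\big[\delta^{-2}U+\delta^{-1}\Gamma_s(d/\kappa)\big],$$
*then with probability at least $1-\rho$ we have $1-\epsilon-\delta\le\|Ly\|_2\le1+\delta$ for all $y\in\mathcal S$.*

*Proof.* In (a), $|y|_p\le\min\{1,\max_i|f_y(i)|\}$. Hence $\mu_p\ge1$, and (5) holds with $\mu=\mu_p$ and $\Lambda=1/\|p\|_\infty$. Moreover, $|y|_p\ge1-\epsilon-\epsilon_p$.

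In (b), (5) holds with $\mu^2=2\kappa$ and $\Lambda=d/\kappa\ge1$, and $|y|_p=\|Py\|_2$.

In both cases $1/3\le|y|_p\le1$ and the right side of (6) is at most $\delta/3$. Therefore $\big|\|Ly\|_2-|y|_p\big|\le\delta$. □

### 3.2. Comparison with known results

By (4), condition (2) with $\delta<\epsilon_0$ implies (3), up to the absolute constant. The restriction $\epsilon+\epsilon_p\le2/3$ is automatic in the RIP statement [1, Corollary 7]. Compared with (2), the dependence on $1/\|p\|_\infty$ is now at most doubly logarithmic, and it multiplies $\delta^{-1}$ rather than $\delta^{-2}$. The factor $\log(1/\delta)$ and the restriction $\delta<\epsilon_0$ have also disappeared.

Consider the case raised in [1, Section 5], where $p$ is uniform and $d\simeq\epsilon^{-s}$. With the other parameters fixed, the requirement drops from $\mu_p^2s^2$ to $\mu_p^2s\log s$.

The later results for general nonlinear models that we know of keep a full logarithm. Eigel, Schneider and Trunschke [4] use covering numbers in a weighted supremum norm, and deducing these from Assumption 1 and (5) costs $s\log\Lambda$.

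The closest result is that of Adcock, Cardenas and Dexter [5], which is stated for least-squares recovery and allows more general measurements. When $\mathcal M-\mathcal M$ is a cone and Assumption 1 is inserted, their sampling condition becomes
$$m\ge C\mu^2\big[s\log(\Lambda/\epsilon_0)+\log(2/\rho)\big].$$
Here $\Lambda$ is the ratio between the squared coherence of differences of chords and that of chords. This value of $\Lambda$ is admissible in (5). Theorem 3 thus replaces $s\log\Lambda$ by $\Gamma_s(\Lambda)$ with the same parameter. The density in Corollary 4(b) is a standard coherence-based choice, as in [5, 6].

Additional structure allows better bounds. This is the case for finite unions of subspaces [5, 6] and for sparse vectors in bounded orthonormal systems [7, 8]. We do not improve those results. The next section shows that the product $s\mu^2$ cannot be avoided without such structure.

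## 4. OPTIMALITY

### 4.1. Lower bounds

In this section $\mathcal H=\mathbb R^d$, $P$ is the identity, and
$$s\ge1,\qquad\epsilon_0\le1/12,\qquad\mu\ge2,\qquad0<\delta\le1/8.$$
Call $\mathcal M\subset\mathbb R^d$ *admissible* if it satisfies Assumption 1 and $\sqrt d\,\|y\|_\infty\le\mu$ on $\mathcal S$. The latter condition says that $\mu_p\le\mu$ for uniform $p$.

A *coordinate map* is a map $Lx=(\sqrt{dw_k}\,x_{\omega_k})_{k\le m}$ with arbitrary indices $\omega_k$ and weights $w_k\ge0$. *Uniform sampling* is the case of independent uniform indices and $w_k=1/m$.

**Theorem 5.** *(a) Let $\gamma\in(0,1/4]$ and $d\ge d_0:=10^3s\mu^2/(\gamma\delta)$. Put*
$$K_0=\max_{r=1,2}\big\{\Gamma_s^{(r)}(d)-\Gamma_s^{(r)}(d_0)\big\}-1.$$
*There is a finite admissible set for which every coordinate map satisfying (1) has*
$$m\ge\frac{\mu^2K_0}{12\,\delta}.$$
*If all the weights equal $1/m$, then $m\ge(1-2\gamma)\mu^2K_0/\delta$.*

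*(b) There are absolute constants $c,\rho_0>0$ with the following property. If $d\ge\mu^2s\log_2(1/\epsilon_0)$, there is a finite admissible set for which uniform sampling violates (1) with probability greater than $\rho_0$ whenever $m\le c\mu^2\delta^{-2}s\log(1/\epsilon_0)$.*

The proof is in Appendix D. Part (b) is a standard variance argument, included for completeness.

### 4.2. The worst-case number of measurements

Let $m^*(d)$ be the least $m$ such that, for every admissible set, uniform sampling satisfies (1) with probability at least $1-\rho$.

**Corollary 6.** *Fix $s,\epsilon_0,\mu,\delta$ and $\rho\in(0,1)$. As $d\to\infty$,*
$$m^*(d)=\begin{cases}(1+o(1))\,\dfrac{\mu^2}{\delta}\cdot\dfrac{\log\log d}{\log\frac s{s-2}},&s>2,\\[3mm](1+o(1))\,\dfrac{\mu^2}\delta\,\log^*d,&s=2,\\[2mm]O(1),&s<2.\end{cases}$$
*Moreover, take $\rho=\rho_0$ and $\gamma=1/4$. If $d$ meets both conditions of Theorem 5 and $\Gamma_s(d)\ge2\Gamma_s(d_0)$, then $m^*(d)$ is within absolute constant factors of*
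$$\mu^2\big[\delta^{-2}s\log(1/\epsilon_0)+\delta^{-1}\Gamma_s(d)\big].$$

*Proof.* Apply Theorem 3 with $\Lambda=d$. If $s<2$, then $\Gamma_s$ is bounded, and so is $m^*$.

If $s\ge2$, take $m=\lceil(1+\gamma)\mu^2\Gamma_s(d)/\delta\rceil$. The first term of (6) is at most $\delta/(1+\gamma)$ and the others tend to zero. Conversely, $K_0=\Gamma_s(d)-O(1)$ in Theorem 5(a). Letting $\gamma\to0$ gives the asymptotics.

For the last claim, the upper bound is Theorem 3. For the lower bound, $K_0\ge\Gamma_s(d)/4-1$. Add the two bounds of Theorem 5, using (b) to absorb the term of order $\mu^2/\delta$. □

For $s\ge3$, the condition $\Gamma_s(d)\ge2\Gamma_s(d_0)$ reads $\log(ed)\ge\log^2(ed_0)$. It holds for large $s$ when $d$ is exponential in $s$ and $\mu$ is polynomial in $s$. The order $\mu^2s\log s$ found in Section 3.2 is therefore the best possible in terms of these parameters.

## 5. KEY INGREDIENTS

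This section is informal. We approximate $f_y$ by elements of finer and finer nets. Small increments are handled by concentration. Occasionally, an increment that is tiny in mean square is large at a sampled coordinate. Such a sample can change $\|Ly\|_2^2$ by as much as $\mu^2/m$, so the problem is to count how many of them a single $y$ can have.

At radius $e^{-l/2}$, a given increment is large at a given sample with probability about $e^{-l}$. The net has about $e^{sl/2}$ points, and each point determines all its coarser approximations. Large increments at levels $l_1\le\dots\le l_k$ should therefore occur along one chain only if
$$l_1+\dots+l_k\le\frac s2\,l_k+O(\log l_k).$$

For $s>2$, the partial sums must grow by a factor $s/(s-2)$ at each step. For $s=2$, they must grow like a tower of exponentials. For $s<2$, the sequence must stop. Since no increment is large beyond a level of order $\log\Lambda$, the count is about $\Gamma_s(\Lambda)$.

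The lower bound reverses this argument. It builds a family of small sets, with small covering numbers, that contains any prescribed $K_0$ coordinates in one of its members.

## 6. CONCLUSION

Under a coherence bound and a polynomial covering bound, the ambient dimension costs $\mu^2\Gamma_s(d)/\delta$ measurements in the worst case. For $s\ge2$, no choice of density or weights removes this cost.

We end with related work on empirical processes. Stopping a chain at its first large increment is a device from bracketing theory, see Ossiander [9]. For classes of binary functions, Blanchard, Cohen and Kontorovich [10] showed that integrability of the $L_1$ covering numbers is the sharp covering condition for uniform convergence of empirical means. For polynomial covering numbers that condition is $s<2$, so the location of the threshold is already visible in their work. What is added here is the joint count of large increments over all levels, the resulting $\log\log$ and $\log^*$ laws with their exact constants, and the RIP bounds that follow.

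## A. A CONCENTRATION INEQUALITY

Throughout the appendices, $\sigma=s/2$. For $g:[d]\to\mathbb R$, write
$$\mathbb Eg=\sum_ip_ig(i),\qquad Z(g)=\sum_{k=1}^m\big(g(\omega_k)-\mathbb Eg\big).$$
We use the following form of Bennett's inequality [11].

**Lemma 7.** *Suppose $|g|\le\tau$ and $m\,\mathbb Eg^2\le b$. For all $\lambda,u>0$, with probability at least $1-2e^{-u}$,*
$$|Z(g)|\le(e^\lambda-1)\frac b\tau+\frac{\tau u}\lambda.$$

*Proof.* For $|x|\le1$, the power series gives
$$e^{\lambda x}\le1+\lambda x+(e^\lambda-1-\lambda)x^2\le1+\lambda x+\lambda(e^\lambda-1)x^2.$$
Hence $\mathbb E\exp(\pm\lambda Z(g)/\tau)\le\exp(\lambda(e^\lambda-1)b/\tau^2)$. Apply Markov's inequality to both signs. □

## B. COUNTING ARGUMENT

For $l\ge1$, let $\phi(l)=l-6\log l+10$. Minimising $l/2-6\log l$ at $l=12$ shows that $\phi(l)\ge l/2+1$.

**Lemma 8.** *Let $H\ge\sigma+1$. Suppose that $l_1,\dots,l_B\in[1,14\log(e\Lambda)]$ satisfy*
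$$\sum_{i\le k}\phi(l_i)\le\sigma l_k+2\log l_k+H\qquad(1\le k\le B).\tag{7}$$
*Then $B\le\Gamma_s(\Lambda)+CH$.*

*Proof.* Assume $B\ge1$. Put
$$u_k=\phi(l_k),\quad W_k=\sum_{i\le k}u_i,\quad x_k=W_k/H,\quad\bar\sigma=\max\{\sigma,1\},\quad\theta=1-1/\bar\sigma.$$
The sequence $x_k$ is increasing, and (7) gives $x_B\le3l_B\le42\log(e\Lambda)$. Since $l_k\le u_k+6\log l_k$ and $l_k\le2u_k$, (7) also gives
$$W_k\le\sigma u_k+8\bar\sigma\log(2u_k)+H.\tag{8}$$

We claim that
$$x_{k-1}\le\theta x_k+10(1-\theta)\log(ex_k)\qquad\text{whenever }x_k\ge1.\tag{9}$$
If $u_k\ge W_k/\bar\sigma$, then $x_{k-1}\le\theta x_k$ and the claim holds. Otherwise, (8) yields
$$W_k\le\bar\sigma u_k+8\bar\sigma\log(2W_k/\bar\sigma)+H\le\bar\sigma u_k+10H\log(ex_k).$$
The last step uses $a\log(2x/a)\le\log(2x)+1/e$ for $a=\bar\sigma/H\le1$ and $x\ge1$. Substituting $u_k=W_k-W_{k-1}$ proves (9).

Let $x_*=10^{12}$, so that $10\log(ex)\le x^{1/4}/2$ for $x\ge x_*$. We split the indices into three groups, each consisting of consecutive integers.

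*Small indices* are those with $x_k<x_*$. Since $W_k\ge k$, there are at most $x_*H$ of them.

*Large indices* exist only when $s>2$. They are those with $x_k\ge\max\{x_*,\theta^{-2}\}$, say $k_0\le k\le B$. For these, (9) gives both
$$x_{k-1}\le\frac{1+\theta}2\,x_k\qquad\text{and}\qquad x_{k-1}\le\theta x_k\Big(1+\frac{1-\theta}2x_k^{-1/4}\Big).$$
The first inequality implies
$$\sum_{k\ge k_0}x_k^{-1/4}\le\sum_{i\ge0}\Big(\frac{1+\theta}2\Big)^{i/4}\le\frac8{1-\theta}.$$
Iterating the second then gives $1\le x_{k_0}\le e^4\theta^{B-k_0}x_B$. As $\log(1/\theta)=\log\frac s{s-2}\ge1/\sigma$, the number of large indices is at most $\Gamma_s^{(1)}(\Lambda)+C\sigma$.

*Middle indices* are all the others. Discard the last one and let $k$ be any that remains, so that $k+1$ is also a middle index.

- If $s>2$, then $x_{k+1}<\theta^{-2}$, and (9) gives $x_k\le2/\theta=2+4/(s-2)$.
- If $s<2$, then (8) at $k+1$ gives $W_k\le H+\max_{u>0}\{8\log(2u)-(1-\sigma)u\}$. Hence $x_k\le1+8\log\frac{32}{2-s}$.

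Together with the bound on $x_B$, this shows that for every $s$,
$$\theta x_k\le2\qquad\text{and}\qquad x_k\le C\max\big\{1,\min\{\Lambda,|s-2|^{-1}\}\big\}.$$
By (9), $x_{k-1}\le2+10\log(ex_k)\le100\log(x_k/100)$. The positive integers $\log^*(x_k/100)$ are therefore strictly increasing over these indices, and they are at most $\Gamma^{(2)}_s(\Lambda)+C$. So there are at most $\Gamma^{(2)}_s(\Lambda)+C$ middle indices.

Adding the three counts proves the lemma. □

## C. PROOF OF THEOREM 3

Put $n=m/\mu^2$, $h_y=f_y^2/\mu^2$ and $V=\sqrt{nU}+U$. Since $\|Ly\|_2^2-\mathbb E\|Ly\|_2^2=Z(h_y)/n$, it suffices to prove that, with probability at least $1-\rho$,
$$\sup_{y\in\mathcal S}|Z(h_y)|\le\Gamma_s(\Lambda)+CV.\tag{10}$$
As $v_i\ge p_i$, we have $\mathbb Ef_x^2\le\|x\|^2$ for every $x\in\mathcal H$. With (5), this gives for $y,y'\in\mathcal S$
$$0\le h_y\le1,\quad m\mathbb Eh_y^2\le n,\quad m\mathbb E(h_y-h_{y'})^2\le4n\|y-y'\|^2,\quad|h_y-h_{y'}|\le2\sqrt\Lambda\,\|y-y'\|.\tag{11}$$

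**Step 1: a tree of nets.** Let $I\ge0$ be the least integer with $n\le Ue^I$. Then $Ue^{I/2}\le2V$ and $U(1+I)\le4V$. Set $t_j=e^{-(j+I)/2}$, and fix $J\ge1$ with $4m\sqrt\Lambda\,t_J\le1$. For $-I\le j\le J$, choose a $t_j$-net $\mathcal S_j\subset\mathcal S$ with
$$\log|\mathcal S_j|\le s\log(1/\epsilon_0)+\sigma(j+I).\tag{12}$$
By (11), every $Z(h_y)$ is within $1$ of some $Z(h_z)$ with $z\in\mathcal S_J$. It is enough to bound the latter.

Regard the nets as disjoint levels. For $j>-I$, give each $z\in\mathcal S_j$ a parent $z^-\in\mathcal S_{j-1}$ within distance $t_{j-1}$, and put $\Delta_z=h_z-h_{z^-}$. At level $-I$, put $\Delta_z=h_z$. By (11),
$$|\Delta_z|\le1,\qquad m\mathbb E\Delta_z^2\le11Ue^{-j}\qquad(z\in\mathcal S_j).\tag{13}$$

**Step 2: stopping the chain.** For $z\in\mathcal S_j$, let $z_i$ be its ancestor at level $i$, with $z_j=z$. For $\omega\in[d]$, define
$$\ell_z(\omega)=\min\{i:1\le i\le j,\ |\Delta_{z_i}(\omega)|>i^{-2}\},\qquad g_z=\Delta_z\mathbf 1_{\{\ell_z=\infty\}},$$
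where $\min\emptyset=\infty$. Chebyshev's inequality and (13) give
$$m\,\mathbb P\{\ell_z=i\}\le11U\,i^4e^{-i}.\tag{14}$$
If $\ell_z(\omega)=i$, then (11) gives $i^{-2}<2\sqrt\Lambda\,e^{-(i-1)/2}$. Since $i^2\le9e^{i/4}$, this forces
$$i\le14\log(e\Lambda).\tag{15}$$

Let $z\in\mathcal S_J$. The sum $\sum_jg_{z_j}(\omega)$ equals $h_z(\omega)$ if $\ell_z(\omega)=\infty$, and equals $h_{z_{i-1}}(\omega)$ if $\ell_z(\omega)=i$. These values all lie in $[0,1]$, so
$$\Big|h_z-\sum_jg_{z_j}\Big|\le\mathbf 1_{\{\ell_z<\infty\}}.$$
Writing $B_z=\#\{k:\ell_z(\omega_k)<\infty\}$ and using (14) for the expectation, we obtain
$$|Z(h_z)|\le\sum_{j=-I}^J|Z(g_{z_j})|+B_z+CU.\tag{16}$$

**Step 3: the small increments.** Apply Lemma 7 to every $g_z$, $z\in\mathcal S_j$, with $b=11Ue^{-j}$ and
$$u=\log\big(6\cdot2^{j+I}|\mathcal S_j|/\rho\big)\le U(1+j+I).$$
The total failure probability is at most $2\rho/3$.

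For $j\le0$, write $i=j+I$ and take $\tau=1$ and $\lambda=e^{i/4-I/2}\le1$. Since $e^\lambda-1\le2\lambda$,
$$|Z(g_z)|\le Ue^{I/2}\big(22e^{-3i/4}+(1+i)e^{-i/4}\big).$$
For $j\ge1$, take $\tau=j^{-2}$ and $\lambda=j/2$. Then
$$|Z(g_z)|\le11Uj^2e^{-j/2}+2U(1+j+I)j^{-3}.$$
Summing over the levels shows that the sum in (16) is at most $CV$ for every $z\in\mathcal S_J$.

**Step 4: the large increments.** For $j\ge1$ and $z\in\mathcal S_j$, let
$$X_z=\sum_{k:\,\ell_z(\omega_k)<\infty}\phi\big(\ell_z(\omega_k)\big).$$
By independence and (14),
$$\mathbb Ee^{X_z}\le\exp\Big(\sum_{i\ge1}11U\,i^4e^{-i}e^{\phi(i)}\Big)=\exp\Big(11e^{10}U\sum_{i\ge1}i^{-2}\Big)\le e^{CU}.$$
By Markov's inequality, $X_z\le CU+\log(6j^2|\mathcal S_j|/\rho)$ holds for all $j$ and $z$, except with probability at most $\sum_j\rho/(6j^2)\le\rho/3$. By (12), on this event
$$X_z\le\sigma j+2\log j+H\qquad(z\in\mathcal S_j,\ 1\le j\le J),\tag{17}$$
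where $H=CV\ge\sigma+1$.

Fix $z\in\mathcal S_J$ and list the finite values $\ell_z(\omega_k)$, with multiplicity, as $l_1\le\dots\le l_{B_z}$. The ancestor of $z$ at level $l_k$ has the same stopping level as $z$ at each of the first $k$ samples in this list. Applying (17) to that ancestor gives (7). By (15) and Lemma 8,
$$B_z\le\Gamma_s(\Lambda)+CV.$$
With (16) and Step 3, this proves (10). □

## D. PROOF OF THEOREM 5

Let $\pi$ be the uniform probability measure on $[d]$. To a nonzero function $f$ on $[d]$, associate the unit vector $\hat f=f/\sqrt{d\,\pi(f^2)}$. A coordinate map defines a measure $\nu$ on $[d]$ by placing mass $w_k$ at $\omega_k$, and
$$\|L\hat f\|_2^2=\nu(f^2)/\pi(f^2).$$

### D.1. From unit vectors to secant sets

**Lemma 9.** *Let $\mathcal T\subset\mathbb R^d$ be a finite set of unit vectors. Suppose that $2N_{\mathcal T}(t/2)\le t^{-s}$ for $t\le\epsilon_0$ and that $\sqrt d\,\|y\|_\infty<\mu$ on $\mathcal T$. Then $\mathcal T\subset\mathcal S(\mathcal M)$ for some finite admissible $\mathcal M$.*

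*Proof.* Write $\mathcal T=\{y_1,\dots,y_N\}$ and take $\mathcal M=\{0\}\cup\{\eta^iy_i:i\le N\}$ with $\eta>0$ small. Its normalised secant set contains $\pm\mathcal T$, lies within distance $2\eta$ of $\pm\mathcal T$, and has at most $(N+1)^2$ elements.

For $t\ge4\eta$, this gives $N_{\mathcal S}(t)\le2N_{\mathcal T}(t/2)$. For $t<4\eta$, it gives $N_{\mathcal S}(t)\le(N+1)^2\le t^{-s}$ once $\eta$ is small. The coherence bound also holds once $\eta$ is small. □

### D.2. Small sets containing any prescribed coordinates

**Lemma 10.** *Let $q\in(0,1)$ and $d\ge d_0\ge21s/q$. For each $r\in\{1,2\}$ there are a nonnegative integer $K\ge\Gamma_s^{(r)}(d)-\Gamma_s^{(r)}(d_0)-1$ and a family $\mathcal E$ of subsets of $[d]$ such that:*

1. *every set of at most $K$ points is contained in some $E\in\mathcal E$;*
2. *$\pi(E)\le q$ for all $E\in\mathcal E$;*
3. *for each $R\ge1$, $\mathcal E$ is a union of at most $2R^\sigma$ classes, within each of which $\pi(E\triangle E')\le2q/R$.*

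*Proof.* Identify $i\in[d]$ with $(i-1)/d\in[0,1)$. A half-open interval of length at least $1/d$ has $\pi$-measure at most twice its length. We construct partitions $\Pi_1,\dots,\Pi_K$ of $[0,1)$ into such intervals, and let $\mathcal E$ consist of all unions $E_1\cup\dots\cup E_K$ with $E_k\in\Pi_k$. Property 1 is then immediate. Whenever $K=0$ is enough, take $\mathcal E=\{\emptyset\}$.

*The case $r=1$.* We may assume $s>2$. Let $a_k=(\frac s{s-2})^k\log d_0$, and let $K$ be the largest integer with $a_K\le\log d$. This $K$ is large enough because $\log d/\log d_0\ge\log(ed)/\log(ed_0)$.

Let $\Pi_k$ consist of $\lfloor e^{a_k}\rfloor$ equal intervals. Each has measure at most $4e^{-a_k}$. Since $a_k-a_{k-1}=a_k/\sigma\ge1/\sigma$,
$$\sum_{i=1}^ka_i=\sigma(a_k-a_0),\qquad\sum_{i\ge k}4e^{-a_i}\le8\sigma e^{-a_k}\le q\,e^{-(a_k-a_0)}.$$
The second estimate gives property 2.

Given $R$, let $k\le K$ be the largest index with $a_k-a_0\le\log R$, and classify the unions by $(E_1,\dots,E_k)$. There are at most $R^\sigma$ classes, and the remaining intervals have total measure at most $q/R$. This gives property 3.

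*The case $r=2$.* Put $d'=\min\{d,|s-2|^{-1}\}$. We may assume $d'\ge d_0$, since otherwise $\Gamma_s^{(2)}(d)=\Gamma_s^{(2)}(d_0)$. Define
$$n_1=\lceil6/q\rceil,\qquad n_{k+1}=n_k2^{n_k+1},$$
and let $K$ be the largest integer with $n_{K+1}\le d'$. We have $3n_1\le d_0$ and $3n_{k+1}\le e^{3n_k}$. Hence $\log^*d'\le\log^*d_0+K+1$, so $K$ is large enough.

To form $\Pi_k$, cut $[0,1)$ into $n_k$ equal strips, and cut the $i$-th strip into $2^i$ equal intervals. Then $|\Pi_k|\le n_{k+1}/n_k$, and all lengths lie between $2/n_{k+1}\ge1/d$ and $1/(2n_k)$. Each union has length at most $1/n_1$, which gives property 2.

Given $R$, put $x=n_1R$ and let $k\le K+1$ be the largest index with $n_k\le x$. Record $E_1,\dots,E_{k-1}$. If $k\le K$, also record $E_k$ when its length is at least $2/x$.

The first part of the record has at most $n_k/n_1$ possibilities. A recorded $E_k$ lies in a strip $i$ with $2^{i+1}\le x/n_k$. So the second part has at most $x/n_k$ possibilities, including that of recording nothing. There are thus at most $R$ records. The unrecorded intervals have total length at most $3/x$, and hence measure at most $q/R$.

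If $s\ge2$, then $R\le R^\sigma$ and property 3 follows. If $s<2$, the number of records is also at most $n_{K+1}\le d'$, and
$$\min\{R,d'\}\le R^\sigma(d')^{1-\sigma}\le(2-s)^{-(2-s)/2}R^\sigma\le2R^\sigma.\qquad\square$$

### D.3. Proof of part (a)

Apply Lemma 10 with $q=\gamma\delta/(40\mu^2)$, choosing $r$ so that $K\ge K_0$. Split $[d]$ into two sets $F_1,F_2$, each of measure at least $1/3$. Put $\mu_1^2=(1-\gamma)\mu^2\ge3$. Let $\mathcal T$ consist of the vectors $\hat f_{F,E}$, where
$$f_{F,E}=\pi(F)^{-1/2}\mathbf 1_F+\mu_1\mathbf 1_{E\setminus F},\qquad F\in\{F_1,F_2\},\quad E\in\mathcal E\cup\{\emptyset\}.$$
We have $1\le\pi(f_{F,E}^2)\le1+\mu^2q$ and $|f_{F,E}|\le\mu_1<\mu$.

For $t\le1/12$, use property 3 with $R=(12t)^{-2}$. Normalisation is $1$-Lipschitz outside the open unit ball of $L_2(\pi)$. For fixed $F$, each class therefore gives a subset of $\mathcal T$ of diameter at most $\mu\sqrt{2q/R}\le t/2$. It follows that
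$$2N_{\mathcal T}(t/2)\le4(2R^\sigma+1)\le12(12t)^{-s}\le t^{-s}.$$
Lemma 9 provides an admissible set whose normalised secant set contains $\mathcal T$.

Suppose that a coordinate map satisfies (1). Taking $E=\emptyset$ gives $\nu(F_i)\ge(1-\delta)\pi(F_i)\ge1/4$ for $i=1,2$. For general $E$, we get
$$\frac{\nu(F)}{\pi(F)}+\mu_1^2\,\nu(E\setminus F)\le(1+\delta)(1+\mu^2q)\le1+(1+\gamma)\delta.\tag{18}$$
Choose $E$ to contain the $K$ heaviest atoms of $\nu$ outside $F$, or all of them if there are fewer. As $\nu$ has at most $m$ atoms, $\nu(E\setminus F)\ge\frac14\min\{K/m,1\}$. Then (18) gives
$$\mu_1^2\min\{K/m,1\}\le9\delta.$$
Since $\mu_1^2>9\delta$, we conclude that $m\ge\mu_1^2K/(9\delta)\ge\mu^2K/(12\delta)$.

If all weights equal $1/m$, then $\nu$ is a probability measure and we can choose $F$ with $\nu(F)\ge\pi(F)$. Every atom has mass at least $1/m$, so $\nu(E\setminus F)\ge\min\{K/m,1/4\}$. Now (18) gives
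$$\mu_1^2\min\{K/m,1/4\}\le(1+\gamma)\delta.$$
Since $\mu_1^2/4>(1+\gamma)\delta$, we conclude that
$$m\ge\frac{1-\gamma}{1+\gamma}\cdot\frac{\mu^2K}\delta\ge(1-2\gamma)\frac{\mu^2K}\delta.\qquad\square$$

### D.4. Proof of part (b)

Let $k=\lfloor s\log_2(1/\epsilon_0)\rfloor-1$. Then $k\ge2$ and $k\ge\frac12s\log_2(1/\epsilon_0)$. Choose $k$ disjoint cells in $[d]$, each of size $\lceil3d/(k\mu^2)\rceil$. This is possible because $d\ge k\mu^2$ and $\mu\ge2$, and their union $F$ satisfies $3/\mu^2\le\pi(F)\le4/\mu^2$.

Let $\mathcal T$ consist of the vectors $\hat f$ with $f=(\mathbf 1_F+\mathbf 1_E)^{1/2}$, where $E$ is any union of cells. Then $2|\mathcal T|\le\epsilon_0^{-s}$ and $\sqrt d\,\|\hat f\|_\infty\le\sqrt{2/\pi(F)}<\mu$, so Lemma 9 applies.

If (1) holds, comparing $E$ with $\emptyset$ gives $|\nu(E)-\pi(E)|\le3\delta\pi(F)$ for every $E$. Let $X_i$ be the number of samples in cell $i$, and let $\lambda=\mathbb EX_i\le4m/(k\mu^2)$. Treating separately the cells above and below their mean, we get
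$$Y:=\sum_{i=1}^k|X_i-\lambda|\le6\delta k\lambda.\tag{19}$$

If $\lambda\le1/2$, then $Y\ge k\lambda$ always, and (19) fails.

If $\lambda>1/2$, the binomial variable $X_i$ has variance in $[\lambda/2,\lambda]$ and fourth central moment at most $3\lambda^2+\lambda$. Hölder's inequality gives $\mathbb EY\ge c_1k\sqrt\lambda$ for an absolute constant $c_1>0$, while $\mathbb EY^2\le k^2\lambda$. By the Paley–Zygmund inequality, $Y\ge c_1k\sqrt\lambda/2$ with probability at least $c_1^2/4$.

On this event, (19) fails if $\lambda<c_1^2/(144\delta^2)$. This is the case when $m\le c\mu^2\delta^{-2}s\log(1/\epsilon_0)$ with $c$ small enough. Taking $\rho_0=c_1^2/8$ completes the proof. □
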